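# On the limits of minimax shrinkage for concave loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far the shrinkage bounds of Kubokawa, Marchand and Strawderman (2015) for concave functions of squared error can be improved. Let $p\ge3$ and let the loss be $\|d-\theta\|^q$. If $0<q<1$, any union of an interval $(0,b_0]$ with finitely many compact intervals and points is exactly the set of minimax James-Stein constants for some scale mixture of normals. For the positive-part estimator and each $0<q<2$, the corresponding set can have arbitrarily many components. In contrast, for $p\ge4$, their bound for general Stein-type estimators is best possible for every density and loss to which it applies. We also characterize the spherically symmetric densities for which the usual estimator is minimax under all concave losses with finite risk.

*AMS subject classifications:* Primary 62C20; secondary 62J07.

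*Keywords and phrases:* concave loss, minimaxity, scale mixtures of normals, Stein estimation.

## 1. Introduction

The subject of this paper is the set of shrinkage constants which yield minimax estimators of location under concave loss. Available results place an interval $(0,a_0]$ inside this set. Our main finding is that no condition of this form can describe it in general, even for James-Stein estimators and scale mixtures of normals. Minimaxity may be lost and regained, at prescribed places, as the constant increases.

Let $X\in\mathbb R^p$, $p\ge3$, have density
$$f(\|x-\theta\|^2),\tag{1.1}$$
and let $\theta$ be estimated under the loss
$$L(\theta,d)=l(\|d-\theta\|^2),\tag{1.2}$$
with $l$ non-negative, non-decreasing and concave. The choice $l(t)=t^{q/2}$ is called $L_q$ loss. The James-Stein estimator and its positive part are
$$\delta_a(X)=(1-a/\|X\|^2)X,\qquad \delta_a^+(X)=(1-a/\|X\|^2)_+X .$$

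Under squared error loss, James and Stein (1961) treated the normal distribution, Strawderman (1974) scale mixtures of normals, and Berger (1975) a wider class of densities. Concave losses were studied by Brandwein and Strawderman (1980, 1991) by means of the tangent inequality
$$R(\theta,X+g)-R(\theta,X)\le E_\theta\big[l'(\|X-\theta\|^2)\{\|g(X)\|^2+2(X-\theta)'g(X)\}\big].\tag{1.3}$$
Write $f^*=fl'$, let $E^*$ denote expectation under the density proportional to $f^*(\|x\|^2)$, and put
$$a^*=2/E^*[\|X\|^{-2}].$$

Kubokawa, Marchand and Strawderman (2015), henceforth KMS, enlarged the earlier bounds. For scale mixtures of normals and completely monotone $l'$, they showed under moment conditions that $\delta_a$ dominates $X$ for $0<a\le a^*$. Building on Brandwein, Ralescu and Strawderman (1993), they gave a corresponding bound for general estimators $X+ag(X)$. Marchand and Strawderman (2020) and Hobbad, Marchand and Ouassou (2021) carried the method over to balanced losses. For the normal distribution and reflected normal loss, Ghosh, Mergel and Datta (2008) had obtained the range $0<a<2(p-2)$. All of these conditions are sufficient ones, and all give intervals starting at zero.

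Domination of $X$ establishes minimaxity when $X$ is itself minimax. KMS proved that it is for unimodal densities, and suggested that this holds much more generally. The following result gives the exact extent.

**Theorem 1.1.** *In model (1.1), $X$ is minimax for every loss (1.2) under which its risk is finite if and only if $P(\|X-\theta\|\le r)/r^p$ is non-increasing in $r$.*

*Proof.* Since $\min(l,M)$ is again concave, monotone convergence reduces the problem to bounded $l$. The minimax risk is then $\inf_d E_0\,l(\|X-d\|^2)$, by the Hunt-Stein theorem (Kiefer, 1957).

For $t>0$, $l(\infty)-l(t)$ is a positive mixture of the functions $(c^2-t)_+$. Let $\bar f(r)$ be the average of $f(\|x\|^2)$ over the ball $B(0,r)$. Since $pf(\|x\|^2)=\operatorname{div}\{\bar f(\|x\|)x\}$,
$$E_0(c^2-\|X-d\|^2)_+=\frac2p\int_{B(d,c)}\bar f(\|x\|)\,x'(x-d)\,dx .$$
For sufficiency we show that this is largest at $d=0$. The condition says that $\bar f$ is non-increasing, so $\bar f(\|x\|)$ is a mixture of indicators of centered balls. It is therefore enough to prove
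$$\int_{\Omega}x'(x-d)\,dx\le\int_{B(0,\min(r,c))}\|x\|^2dx,\qquad \Omega=B(0,r)\cap B(d,c).$$
The map $x\mapsto d-x$ exchanges $r$ and $c$, so assume $r\le c$. Reflection in the hyperplane $d'x=0$ sends $\Omega\cap\{d'x<0\}$ into $\Omega$. Hence $\int_\Omega d'x\,dx\ge0$, and the inequality follows.

For necessity take $l(t)=\int\min(t,u)\varphi(u)\,du$, with $0\le\varphi\in C_c^\infty(0,\infty)$. Let $G$ be the cdf of $\|X-\theta\|^2$. The Laplacian of $E_0\,l(\|X-d\|^2)$ at its minimum $d=0$ is
$$\int\varphi(u)\{2pG(u)-4uG'(u)\}\,du\ge0.$$
As $\varphi$ is arbitrary, $u^{-p/2}G(u)$ is non-increasing. □

The condition allows gaps in the support. It holds, for instance, for the density proportional to $1_{\{\|x\|\le1\}}+2^{-p}1_{\{2\le\|x\|\le3\}}$.

In Section 2 we construct scale mixtures with a prescribed set of minimax constants. In Section 3 we show that the KMS bound for general estimators cannot be raised.

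## 2. Scale Mixtures of Normals

Here $X\mid V\sim N_p(\theta,VI_p)$. By Theorem 1.1, an estimator is minimax exactly when its risk nowhere exceeds that of $X$. Throughout, $Z\sim N_p(0,I_p)$, and $c,C$ are positive constants which depend only on $p$ and $q$ and may change from line to line.

Let $D(a,\theta)$ be the $L_q$ risk of $\delta_a$, or of $\delta_a^+$, minus that of $X$, when $V=1$. When $V=v$, the difference is $v^{q/2}D(a/v,\theta/\sqrt v)$.

**Lemma 2.1.** *Let $0<q<2$. For either estimator $D$ is continuous, and*

*a. $D(a,\theta)\ge-Ca$, and if $q<1$ then $|D(a,\theta)|\le C\min\{a,\ a^q(1+\|\theta\|)^{-q}\}$;*

*b. $D(a,\theta)\le Ca^2/\|\theta\|^2$ for $\|\theta\|\ge1$;*

*c. $D(a,\theta)\le-ca/(1+\|\theta\|^2)$ for $a\le c$.*

*Proof.* Write the estimator as $X+g$ with $X=\theta+Z$, so that $\|g\|\le a/\|X\|$. The difference $\Delta=\|Z+g\|^q-\|Z\|^q$ satisfies $\Delta\ge-2\|g\|\|Z\|^{q-1}$ and
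$$|\Delta|\le\begin{cases}\min(\|g\|\|Z\|^{q-1},\|g\|^q),&q\le1,\\ C(\|g\|\|Z\|^{q-1}+\|g\|^q),&q>1.\end{cases}$$
Splitting expectations at $\|X\|=\|\theta\|/2$ gives $E\|X\|^{-\gamma}\le C(1+\|\theta\|)^{-\gamma}$ for $0\le\gamma\le5/2$. It also gives $E[\|Z\|^{q-2}\|X\|^{-2}]\le C/\|\theta\|^2$ for $\|\theta\|\ge1$.

The Cauchy-Schwarz inequality now yields part a. It also shows that $\Delta/a$ is bounded in $L^{5/4}$, uniformly over all $\theta$ and bounded $a$. This uniform integrability gives continuity.

Put $Q(r)=(2\pi)^{-p/2}\int_r^\infty u^{q-1}e^{-u^2/2}du$. By (1.3) and integration by parts, for $\|\theta\|\ge1$,
$$D(a,\theta)\le \frac{Ca^2}{\|\theta\|^2}+q\int Q(\|z\|)\operatorname{div}g(\theta+z)\,dz .$$
Here $\operatorname{div}g\le0$, which proves part b. Moreover $\operatorname{div}g(x)=-(p-2)a/\|x\|^2$ for $\|x\|^2>a$. Restricting the integral to $\|z\|<1/2$ proves part c for $\|\theta\|\ge1$.

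Finally, if $a_n\to0$ and $\theta_n\to\theta$, uniform integrability gives
$$\frac{D(a_n,\theta_n)}{a_n}\to-qE\Big[\|Z\|^{q-2}\frac{Z'X}{\|X\|^2}\Big]=-q(p-2)\int\frac{Q(\|z\|)}{\|\theta+z\|^2}\,dz<0 .$$
Part c for $\|\theta\|\le1$ follows by compactness. □

From here through Theorem 2.1, the estimator is $\delta_a$, $0<q<1$, and $\beta=1-q$. Define
$$k_\eta(t)=e^{(1+q)t}D(e^{-2t},e^{-t}\eta),\qquad (k_\eta\star w)(x)=\int k_\eta(t)\,w(t+x)\,dt .$$
Suppose that $\sqrt V$ has density proportional to $w(\log s)$, $s>0$. The risk difference at $a=e^{2x}$, $\theta=e^x\eta$ is then a positive multiple of
$$\Phi(x,\eta)=(k_\eta\star w)(x).$$
Lemma 2.1 and the bound $D(a,0)\ge a^qE\|Z\|^{-q}-2E\|Z\|^q$ provide $t_0>0$ such that
$$|k_\eta(t)|\le Ce^{-\beta|t|}\quad\text{for all }t,\eta,\tag{2.1}$$
$$k_\eta(t)\le-c\,e^{(1+q)t}/(e^{2t}+\|\eta\|^2)\quad\text{for }t\ge t_0,\tag{2.2}$$
$$k_\eta(t)\le C\min(e^t\|\eta\|^{-q},\,e^{-\beta t}\|\eta\|^{-2})\quad\text{for }t\le t_0,\ \|\eta\|\ge e^{t_0},\tag{2.3}$$
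$$k_0(t)\ge ce^{\beta t}\quad\text{for }t\le-t_0.\tag{2.4}$$

The next lemma shows that the improper mixture $w\equiv1$ is critical for all $a$ at once: every $\delta_a$ ties with $X$ at the origin and beats it elsewhere. The tie reflects Boole's (1857) identity, by which $r\mapsto r-a/r$ preserves Lebesgue measure; see also Letac (1977). The majorant $\operatorname{Re}(-iz)^q/\cos(q\pi/2)$ used below is classical in the theory of conjugate functions (Zygmund, 1959, Chapter VII).

**Lemma 2.2.** *The function $K_\eta(t)=-\int_t^\infty k_\eta(u)\,du$ is non-negative. Moreover $K_0(-\infty)=0$, and $K_\eta(-\infty)>0$ for $\eta\ne0$.*

*Proof.* Let $U=Z/\|Z\|$ and $b=e^t\|Z\|$, with $b=0$ if $t=-\infty$. The bound (2.1) holds with the absolute value inside the expectation. Fubini's theorem and the symmetry of $U$ therefore give
$$-K_\eta(t)=E\Big[\frac1{2\|Z\|}\int_{|r|>b}\{\|\delta_1(\eta+rU)-\eta\|^q-|r|^q\}\,dr\Big].\tag{2.5}$$
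Identify a plane containing $U$ and $\eta$ with $\mathbb C$, so that $U=1$ and $\eta=\zeta$ with $\operatorname{Im}\zeta\ge0$. Then $\delta_1(\eta+rU)-\eta$ is the complex conjugate of $F(r)$, where
$$F(z)=z-1/(z+\zeta).$$
This function maps the upper half-plane into itself.

On that half-plane define
$$W(z)=\frac{(-iz)^q}{\cos(q\pi/2)}+\frac i\pi\int_{-b}^b\frac{b^q-|r|^q}{z-r}\,dr,\qquad H=\operatorname{Re}W.$$
Since $(b^q-|r|^q)_+$ is Hölder continuous, $W$ is continuous up to the real axis. The real part of the second term is the Poisson integral of this function. Hence $H(r)=\max(|r|,b)^q$ for real $r$, and $H(z)\ge|z|^q$ everywhere. The minimum principle on the half-disc $|z|\le b$ then gives $H(z)\ge\max(|z|,b)^q$. Consequently
$$\int_{|r|>b}\{|F(r)|^q-|r|^q\}\,dr\le\int_{\mathbb R}\{H(F(r))-H(r)\}\,dr.\tag{2.6}$$

The function $W(F(z))-W(z)$ is holomorphic in the upper half-plane. It is $O(|z|^{q-2})$ at infinity, because $W'(z)=O(|z|^{q-1})$. It is continuous up to the axis, apart from a singularity of order $|z+\zeta|^{-q}$ when $\zeta$ is real. As $q<1$, Cauchy's theorem shows that the right side of (2.6) is zero. Thus $K_\eta\ge0$.

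When $b=0$, $H(z)=|z|^q$ exactly for real $z$. If $\eta=0$, then $F(r)$ is real and (2.6) is an equality. If $\eta\ne0$, then almost surely $\operatorname{Im}\zeta>0$, so $\operatorname{Im}F(r)>0$ and (2.6) is strict. □

We also need an approximation result, proved by the usual argument for theorems of Wiener type. Let $C_0^2$ be the space of $C^2$ functions on $\mathbb R$ which vanish at infinity together with their first two derivatives, normed by the largest of the three suprema.

**Lemma 2.3.** *The functions $k_0\star m$, $m\in C_c^\infty(\mathbb R)$, are dense in $C_0^2$.*

*Proof.* A continuous linear functional has the form $P\mapsto\sum_{j=0}^2\int P^{(j)}d\mu_j$, with finite signed measures $\mu_j$. Suppose it annihilates every $k_0\star m$. Take $m(t)=e^{i\xi t}\chi(t/n)$, where $\chi\in C_c^\infty$ and $\chi(0)=1$, and let $n\to\infty$. Then
$$\int k_0(t)e^{i\xi t}dt\cdot\sum_{j=0}^2(i\xi)^j\int e^{i\xi x}d\mu_j(x)=0.$$
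By (2.1) and (2.4), the first factor is analytic and not identically zero. The second is continuous, and so vanishes everywhere. By Fourier inversion the functional annihilates the Schwartz functions, which are dense. The Hahn-Banach theorem completes the proof. □

We come now to the main result.

**Theorem 2.1.** *Let $p\ge3$, let the loss be $L_q$ with $0<q<1$, and let*
$$A=(0,b_0]\cup[a_1,b_1]\cup\dots\cup[a_k,b_k],\qquad 0<b_0<a_1\le b_1<\dots<a_k\le b_k<\infty.$$
*There is a scale mixture of normals for which $\delta_a$ is minimax and dominates $X$ for every $a\in A$, and is not minimax for any other $a>0$. The mixing distribution can be taken to have a continuous density with compact support in $(0,\infty)$.*

*Proof.* We use
$$w(t)=(n-|t|)_++m(t),$$
where $m\in C_c^\infty$ and $n$ is large, so that $w\ge0$. Put $B=\{x:e^{2x}\in A\}$. We must arrange that $\sup_\eta\Phi(x,\eta)\le0$ exactly for $x\in B$.

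*Step 1: a family of perturbations.* Let $P_\eta=k_\eta\star(m-|\cdot|)$. By Lemma 2.2, $\int k_0=0$ and $\kappa:=-\int tk_0(t)\,dt=\int K_0>0$. Hence $P_0(x)\to\pm\kappa$ as $x\to\pm\infty$. Also $P_0'$ and $P_0''$ vanish at infinity, where
$$P_\eta''(x)=(k_\eta\star m'')(x)-2k_\eta(-x).$$

Let $x_j$ be the boundary points of $B$. Each is either an isolated point of $B$ or an *end point* of a nondegenerate interval. Choose a smooth $P^*$ which equals $\pm\kappa$ near $\pm\infty$, is negative in the interior of $B$, vanishes at the $x_j$, and is positive off $B$. Require a nonzero first derivative at end points and a positive second derivative at isolated points. There are then $\epsilon>0$ and disjoint closed intervals $I_j$ centered at $x_j$ such that

- $|P^*|\ge2\epsilon$ outside $\bigcup I_j$;
- $|P^{*\prime}|\ge2\epsilon$ on $I_j$ if $x_j$ is an end point;
- $P^{*\prime\prime}\ge2\epsilon$ on $I_j$ if $x_j$ is isolated.

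Let $\Lambda(P)\in\mathbb R^J$ list the values $P(x_j)$ for all $j$ and the derivatives $P'(x_j)$ at isolated points. Thus $\Lambda(P^*)=0$. By Lemma 2.3 the linear map $m\mapsto\Lambda(k_0\star m)$ is onto. Let $m_1,\dots,m_J$ be preimages of the unit vectors.

By the same lemma, choose $m=m_0$ so that $P_0$ is as close to $P^*$ in $C^2$ norm as we wish. A small correction by $m_1,\dots,m_J$ makes $\Lambda(P_0)=0$. We obtain $\rho>0$ such that
$$m=m_0+\sum\lambda_im_i,\quad\|\lambda\|\le\rho\quad\Longrightarrow\quad\Lambda(P_0)=\lambda,\quad\|P_0-P^*\|_{C^2}\le\epsilon.\tag{2.7}$$
These $m$ are supported in a common interval $[-s,s]$. All estimates below are uniform in $\lambda$.

*Step 2: large $\|\eta\|$.* We show that there is $M=M(p,q)$ such that, for any fixed $N$ and all large $n$,
$$\Phi(x,\eta)<0\qquad\text{for }x\le N,\ \|\eta\|\ge M.\tag{2.8}$$
Let $\bar w=\sup_{t\le t_0}w(t+x)$. If $\bar w=0$, (2.2) suffices, so suppose $\bar w>0$. By (2.3), the range $t\le t_0$ contributes to $\Phi$ at most
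$$C\bar w\min\{\|\eta\|^{-1-q},\ e^{\beta(n+N)}\|\eta\|^{-2}\}.\tag{2.9}$$
For the first bound split the integral at $e^t=1/\|\eta\|$. For the second use $w(t+x)=0$ for $t<-n-N$.

For $t_0\le t\le\beta n$ and large $n$ we have $w(t+x)\ge q\bar w/2$. If $t+x\le-s$, this holds because $w$ is non-decreasing on $(-\infty,-s]$. Otherwise $w(t+x)\ge qn-O(1)$, while $\bar w\le n+O(1)$.

Put $u=\min(\|\eta\|,e^{\beta n})$, which exceeds $e^{t_0+1}$ for large $M$ and $n$. Integrating (2.2) over $[\log u-1,\log u]$ shows that the range $t\ge t_0$ contributes at most
$$-c\,\bar w\,u^{1+q}/\|\eta\|^2 .$$
If $u=\|\eta\|$, this outweighs the first bound in (2.9) once $M$ is large. If $u=e^{\beta n}$, it outweighs the second once $n$ is large. This proves (2.8).

*Step 3: large $|x|$.* Integration by parts gives
$$\Phi(x,\eta)=-\int K_\eta(t-x)\,w'(t)\,dt.$$
By Lemma 2.2 and (2.1), $0\le K_\eta(t)\le Ce^{-\beta t}$ for all $t$. By (2.2), $K_\eta(t)\ge ce^{-\beta t}$ for $t\ge t_0$ and $\|\eta\|\le M$. Also $w'\ge0$ on $(-\infty,-s)$, $w'=1$ on $(-n,-s)$, and $|w'|\le C_1$ with $C_1$ independent of $n$. Thus, for $s<s_1\le n$, $x\le-s_1-t_0$ and $\|\eta\|\le M$,
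$$-\Phi(x,\eta)\ge e^{\beta x}\Big\{c\int_{-s_1}^{-s}e^{-\beta t}dt-CC_1\int_{-s}^\infty e^{-\beta t}dt\Big\}.$$
This is positive for a sufficiently large fixed $s_1$.

Since $K_0(-\infty)=0$, (2.1) and (2.4) give $K_0(t)\le Ce^{\beta t}$ for all $t$, and $K_0(t)\ge ce^{\beta t}$ for $t\le-t_0$. The reflected argument therefore gives $\Phi(x,0)>0$ for $x\ge s_1+t_0$.

Fix $N\ge s_1+t_0$ with all $I_j\subset(-N,N)$. Together with (2.8), these inequalities settle $|x|\ge N$.

*Step 4: reduction to a neighborhood of the origin.* Since $(n-|t|)_+=n-|t|+(|t|-n)_+$,
$$\Phi(x,\eta)=-nK_\eta(-\infty)+P_\eta(x)+e_n(x,\eta).$$
By (2.1), $e_n(\cdot,\eta)\to0$ in $C^2[-N,N]$, uniformly in $\eta$. By continuity of $k$ and dominated convergence, $P_\eta\to P_0$ in $C^2[-N,N]$ as $\eta\to0$.

Fix $0<\epsilon_1<\min(\epsilon,\rho/(2\sqrt J))$. Choose $0<\gamma<M$ so that, for all large $n$,
$$\|P_\eta+e_n(\cdot,\eta)-P_0\|_{C^2[-N,N]}\le\epsilon_1\qquad\text{for }\|\eta\|\le\gamma.\tag{2.10}$$
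On $\gamma\le\|\eta\|\le M$, the continuous function $K_\eta(-\infty)$ has a positive minimum by Lemma 2.2. Hence $\Phi(x,\eta)<0$ there for $|x|\le N$ and large $n$. Fix an $n$ satisfying all the requirements so far.

It remains to choose $\lambda$ so that
$$\Psi_\lambda(x)=\max_{\|\eta\|\le\gamma}\Phi(x,\eta),\qquad|x|\le N,$$
is non-positive exactly on $B$. Because $K_\eta(-\infty)\ge0=K_0(-\infty)$, (2.10) implies $|\Psi_\lambda-P_0|\le\epsilon_1$. Also $\Psi_\lambda-P_0$ is $\epsilon_1$-Lipschitz, being a maximum of such functions.

By (2.7) and (2.10), $\Psi_\lambda$ has the sign of $P^*$ outside $\bigcup I_j$. On $I_j$ it is strictly monotone in the same direction as $P^*$ if $x_j$ is an end point. It is strictly convex if $x_j$ is isolated, since it is then a maximum of functions with second derivative at least $\epsilon-\epsilon_1$.

*Step 5: placing the zeros.* For $\tau>0$, define $\Lambda_\tau$ like $\Lambda$, with $P'(x_j)$ replaced by $\{P(x_j+\tau)-P(x_j)\}/\tau$. By (2.7) and Step 4, for small $\tau$,
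$$\|\Lambda_\tau(\Psi_\lambda)-\lambda\|\le\sqrt J\,\epsilon_1+O(\tau)\le\rho .$$
Brouwer's theorem, applied to the continuous map $\lambda\mapsto\lambda-\Lambda_\tau(\Psi_\lambda)$, gives $\lambda_\tau$ with $\Lambda_\tau(\Psi_{\lambda_\tau})=0$.

Thus $\Psi_{\lambda_\tau}$ vanishes at every $x_j$. If $x_j$ is isolated it also vanishes at $x_j+\tau$, and by convexity it is non-negative on $I_j\setminus(x_j,x_j+\tau)$.

Let $\lambda$ be a limit point of $\lambda_\tau$ as $\tau\to0$. Then $\Psi_\lambda(x_j)=0$ for all $j$. For isolated $x_j$ we have $\Psi_\lambda\ge0$ on $I_j$, and strict convexity makes $x_j$ its only zero there. Hence $\{\Psi_\lambda\le0\}=B\cap[-N,N]$, as required. For $a\in A$, (2.8) gives strict improvement over $X$ at large $\|\theta\|$. □

**Remark 2.1.** Let $q<1$ and let the mixing distribution have compact support in $(0,\infty)$. The set of minimax constants contains an interval $(0,b_0]$ by Lemma 2.1c. It is closed in $(0,\infty)$ by continuity, and bounded because $D(a,0)\to\infty$. Theorem 2.1 thus identifies all finite unions of intervals which occur for such mixtures. The restriction $q<1$ is also exact: for $q\ge1$ the risk of $\delta_a$ is convex in $a$, so the set is an interval.

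Gaps are not merely a consequence of the singularity of $\delta_a$ at the origin. They occur for the positive-part estimator as well, even under the convex losses $L_q$, $1\le q<2$.

**Theorem 2.2.** *Let $p\ge3$, $0<q<2$ and $n\ge2$. There is a scale mixture of $n$ normal distributions for which the set of $a>0$ such that $\delta_a^+$ is minimax under $L_q$ loss has at least $n$ connected components.*

*Proof.* Let $D$ refer to $\delta_a^+$. Since $\|\delta_a^+-X\|\le\sqrt a$, we have $D(a,\theta)\le Ca^{q/2}$ for $a\ge1$. If $\|\theta\|=\sqrt a/2$ and $a\to\infty$, then $P(\delta_a^+=0)\to1$. Hence there is $\alpha\ge1$ such that $D(a,\theta)\ge1$ whenever $a\ge\alpha$ and $\|\theta\|=\sqrt a/2$.

Give $v_i=\epsilon^i$, $1\le i\le n$, probability proportional to $\Gamma^iv_i^{1-q/2}$. The risk difference is a positive multiple of
$$\sum_{i=1}^n\Gamma^i\,\frac{D(a/v_i,\theta/\sqrt{v_i})}{a/v_i}.$$

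First take $a=\alpha v_j$ and $\|\theta\|=\sqrt a/2$. The terms with $i>j$ are positive, the $j$th is at least $\Gamma^j/\alpha$, and those with $i<j$ are at least $-C\Gamma^i$. Fix $\Gamma>1+C\alpha$. The sum is then positive, so $\delta_a^+$ is not minimax.

Next take $a=\gamma v_j$, with $\gamma<1$ small and $\epsilon<\gamma/\alpha$. By Lemma 2.1c, the terms with $i<j$ are negative and the $j$th is at most $-c\Gamma^j/(1+\|\theta\|^2/v_j)$. If $\|\theta\|^2\ge v_j$, each term with $i>j$ is at most $C\Gamma^n\gamma v_j/\|\theta\|^2$, by Lemma 2.1b. Otherwise each is at most $C\Gamma^n(\epsilon/\gamma)^{1-q/2}$. Choosing first $\gamma$ and then $\epsilon$ small makes the sum negative for every $\theta$.

Since $\gamma v_j>\alpha v_{j+1}>\gamma v_{j+1}$, the $n$ minimax constants $\gamma v_j$ lie in different components. □

**Example 1: (Contaminated Normal Distributions, Reflected Normal Loss)** Let $l(t)=1-e^{-t}$. Let $V=1$ with probability $1-\epsilon$ and $V=\epsilon^3$ otherwise. As $\epsilon\to0$,
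$$a^*\sim2(p-2)3^{-p/2}\epsilon^2 .$$
Fix $\lambda>1$ and take $a=\lambda a^*$. At $\theta=0$ the squared error is $\|X\|^2-2a+a^2/\|X\|^2$. By dominated convergence, the risk difference there is
$$-2\cdot3^{-p/2}a+\frac{a^2}{(p-2)\epsilon^2}+o(a)=2\cdot3^{-p/2}(\lambda-1)a+o(a).$$
So $\delta_{\lambda a^*}$ is not minimax for small $\epsilon$.

Given $V=v$, put $v^*=v/(1+2v)$. Inequality (1.3) bounds the conditional risk difference by
$$(1+2v)^{-p/2}\,a\{a-2(p-2)v^*\}\,E\|\theta+\sqrt{v^*}Z\|^{-2}.$$
For $a\le1/3$, the conditional difference is therefore at most $-ca/(1+\|\theta\|^2)$ when $v=1$. Since $l\le1$, it is at most $\min(1,C/\|\theta\|^2)$ when $v=\epsilon^3$. Hence $\delta_a$ dominates $X$ for $C\epsilon\le a\le1/3$. The KMS bound is thus asymptotically the exact end of the first interval of minimax constants, and a much longer interval lies beyond it.

## 3. General Estimators, Distributions, and Losses

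We turn to estimators $X+ag(X)$, $a>0$, with $g$ weakly differentiable and satisfying Stein's (1981) inequality
$$\|g\|^2+2\operatorname{div}g\le0.\tag{3.1}$$
The density (1.1) and loss (1.2) are subject only to the following.

**Assumption 1:** $l$ is differentiable on $(0,\infty)$, $X$ has finite risk, and $0<E_0\,l'(\|X\|^2)<\infty$.

Let $\mathcal G$ be the class of $g$ for which some $h\ge\operatorname{div}g$ has two properties. First, $\|g\|^2+2h\le0$. Second, for each $\theta$, $R^2$ times the mean of $h$ over the sphere $\|x-\theta\|=R$ is non-increasing in $R$.

Suppose that $f/(-f')$ and $l'/(-l'')$ are non-decreasing and the relevant expectations are finite. Theorem 3.2 of KMS states that $X+ag$ is then minimax for all $g\in\mathcal G$ when
$$a\le a^*/\{2(p-2)\}.\tag{3.2}$$
Their proof uses (1.3), so one might expect room for improvement when $l$ is strictly concave. There is none, because adding a rotation about the origin can make (1.3) asymptotically exact.

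**Lemma 3.1.** *Let Assumption 1 hold. Let $g_0(x)=-\psi(\|x\|^2)x$ and $\operatorname{div}g_0=-\mu(\|x\|^2)$. Suppose that either $\psi(t)=1/t$, or $\psi$ is smooth on $[0,\infty)$ with $\mu>0$ and with $t\psi(t)$ and $\|g_0\|^2/\mu$ bounded. Write $T=\|X\|^2$. If*
$$E^*[a\mu(T)-T\psi(T)]>0,$$
*then for all small $b>0$ there is a weakly differentiable $g$ with $\|g\|^2=-2\operatorname{div}g=2b\mu$ and $R(0,X+ag)>R(0,X)$.*

*Proof.* Let $e(x)=(-x_2,x_1,0,\dots,0)'/(x_1^2+x_2^2)^{1/2}$ and, for small $b$,
$$g=bg_0+(2b\mu-b^2\|g_0\|^2)^{1/2}\,e .$$
The field $g$ is smooth off $\{x_1=x_2=0\}$, which has codimension two. Its derivatives are locally $O(\|x\|^{-1}(x_1^2+x_2^2)^{-1/2})$, hence locally integrable, so $g$ is weakly differentiable.

The unit vector $e(x)$ is orthogonal to $x$, and its product with a radial function has zero divergence. Thus $\|g\|^2=-2\operatorname{div}g=2b\mu$, and
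$$\|X+ag(X)\|^2=T+2ab\{a\mu(T)-T\psi(T)\}.$$
By concavity, the loss difference at $\theta=0$, divided by $b$, increases as $b\downarrow0$ to $2a\,l'(T)\{a\mu(T)-T\psi(T)\}$. For a fixed small $b$ it is at least $-l(T)/b$, which is integrable. Monotone convergence gives the result. □

Put $F^*(t)=\int_t^\infty f^*(u)\,du$.

**Theorem 3.1.** *Let Assumption 1 hold.*

*a. If $p\ge4$, $E^*\|X\|^{-2}<\infty$ and $a>a^*/\{2(p-2)\}$, then $X+ag$ is not minimax for some $g\in\mathcal G$. Hence, for $p\ge4$, (3.2) is best possible for each density and loss covered by the KMS theorem.*

*b. Let $p\ge3$. The risk of $X+ag$ nowhere exceeds that of $X$, for all bounded $g$ satisfying (3.1), if and only if*
$$a\le\operatorname*{ess\,inf}_{t:\,f^*(t)>0}\frac{F^*(t)}{2f^*(t)}.\tag{3.3}$$

*Proof.* For part a take $\psi(t)=1/t$, so that $\mu(t)=(p-2)/t$. The condition of Lemma 3.1 becomes $a(p-2)E^*[1/T]>1$, which is the hypothesis.

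To see that $g\in\mathcal G$, take $h=\operatorname{div}g=-2b(p-2)/\|x\|^2$. For $U$ uniform on the unit sphere, $R^2E\|\theta+RU\|^{-2}$ is the mean of $\|x\|^{-2}$ over a sphere of radius $\|\theta\|/R$ centered at a unit vector. This is non-decreasing in $R$, because $\|x\|^{-2}$ is superharmonic for $p\ge4$.

Sufficiency in part b is the argument of Berger (1975), applied to $f^*$; see also Brandwein and Strawderman (2012, Theorem 3.2). Since $tl'(t)\le l(t)$, the function $F^*(\|x\|^2)$ is integrable. By (1.3), integration by parts and (3.1), the risk difference is at most
$$a\int(af^*-F^*/2)(\|x-\theta\|^2)\,\|g(x)\|^2dx\le0 .$$

If (3.3) fails, some $0\le\mu\in C_c^\infty(0,\infty)$ satisfies
$$\int\mu(\|x\|^2)\,(af^*-F^*/2)(\|x\|^2)\,dx>0.\tag{3.4}$$
Add to $\mu$ a positive multiple of $1/(1+t)$ small enough to preserve (3.4), and set
$$\psi(t)=\tfrac12t^{-p/2}\int_0^tu^{p/2-1}\mu(u)\,du.$$
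Then $\operatorname{div}\{\psi(\|x\|^2)x\}=\mu(\|x\|^2)$, and $\psi(t)=O(1/(1+t))$ because $p\ge3$. Integration by parts gives $\int f^*\psi\|x\|^2dx=\frac12\int F^*\mu\,dx$. So (3.4) is the condition of Lemma 3.1. The resulting $g$ is bounded, since $\mu$ is. □

**Example 2: (Normal Distributions, Reflected Normal and $L_q$ Losses)** Let $X\sim N_p(\theta,vI_p)$. For $l(t)=1-e^{-t/(2\omega)}$, the bound (3.3) equals $(1/v+1/\omega)^{-1}$. This is the constant of Example 3 in KMS, where the exponent in the loss should carry the factor $1/2$ used here. It cannot be increased.

For $L_q$ loss with $0<q<2$, $F^*(0)$ is finite while $f^*(t)\to\infty$ as $t\to0$. The bound is therefore zero. Stein's inequality alone does not ensure minimaxity of $X+ag$ for any $a>0$, in any dimension $p\ge3$.

## 4. Concluding Remarks

The room for improvement in the KMS bounds depends on the class of estimators. For their general class and $p\ge4$, the bound is exact for each density and loss. For James-Stein estimators under $L_q$ loss with $q<1$, and for positive-part estimators with $q<2$, no single cut-off can characterize minimaxity over all scale mixtures of normals. In the first case the minimax constants can be prescribed exactly, isolated points included. Whether such exact prescription is possible for positive-part estimators, or for bounded losses, is not settled here.
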